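\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\B{\mathbb{B}}
\def\1{\mathbf{1}}
\def\Fb{\overline{F}}

\begin{document}
\title[Breiman's lemma under every extremal dependence]{Random matrices for which Breiman's lemma holds under every extremal dependence, and application to risk assessment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many risk indicators are tail probabilities of $\|AX\|$, where $X$ is a sequence of nonnegative, identically distributed claims with a regularly varying tail of index $\alpha>0$, and $A$ is an independent random matrix of random size. Tillier and Wintenberger found the asymptotics of this tail for uniformly asymptotically independent claims, under sufficient moment conditions on the size and the operator norm of $A$. We determine exactly the matrices for which their formula holds for all such claim sequences. The columns may be signed, may be infinitely many, and may lie in any separable Banach space. The criterion is a Pietsch domination inequality at two exponents on either side of $\alpha$. It also yields the tail measure of $AX$ whenever the finite-dimensional distributions of $X$ are regularly varying, without asymptotic independence. For tails of exact order $x^{-\alpha}$ we obtain a second necessary and sufficient condition, with no loss in the exponent. We evaluate both criteria for several classes of matrices, and deduce the exact moment condition on the horizon under which the ruin formula for a discrete-time shot noise with nonincreasing kernel holds for all these claim sequences.
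\end{abstract}
\maketitle

\section{Introduction}

An insurer who follows a portfolio, or a toxicologist who follows a contaminant in a body, observes a random number $N$ of heavy-tailed shocks $X(N)=(X_1,\dots,X_N)'$ through a linear filter. The successive states form a vector $C(N)=A(N)X(N)$, where $A(N)$ is a random $N\times N$ matrix. Aggregate losses and ruin events are read from norms of this vector; see \cite{TW} for these models.

The tail of such a product is given by Breiman's lemma \cite{Br} in dimension one, and by \cite{BDM} in fixed dimension. Tillier and Wintenberger \cite[Theorems 10 and 11]{TW} treated a random dimension. They take $X_k\ge0$ independent of $(N,A(N))$, with a common regularly varying tail $\Fb$ of index $\alpha$, and asymptotically independent uniformly over pairs. They assume that, for some $\epsilon>0$,
\begin{equation}\label{eq:TWcond}
\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1,\qquad
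\E[N^{2+\alpha+\epsilon}]+\E[\|A(N)\|^{\alpha+\epsilon}N^{1+\alpha+\epsilon}]<\infty .
\end{equation}
Denoting by $A_k$ the columns of $A(N)$, they obtain
\begin{equation}\label{eq:TW}
\lim_{x\to\infty}\frac{\P(\|\sum_k X_kA_k\|>x)}{\Fb(x)}=\sum_k\E\|A_k\|^\alpha<\infty,
\end{equation}
together with the spectral measure of $C(N)$.

Several neighbouring results are known. For scalar weights, see \cite{RW} and the nearly optimal conditions of \cite{OC} when the $X_k$ are independent. See \cite{ZSW,HM} when they are asymptotically independent, and \cite{Gao} for recent results on finite sums without moment assumptions. Series with matrix or operator coefficients and independent innovations are studied in \cite{HS,MS}; see also \cite{DM}. The moment conditions of \cite{RW,ZSW,HM,HS,MS} are sufficient ones and bear on the norms of the coefficients. For general matrices no condition of that kind can be exact, because it ignores cancellation between columns; see Remark \ref{rem:signs}.

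Our objectives are to replace \eqref{eq:TWcond} by a necessary and sufficient condition, and to remove asymptotic independence. Let the columns $A_1,A_2,\dots$ lie in an arbitrary separable Banach space. Theorem \ref{th:all} shows that \eqref{eq:TW} holds for all the sequences $X$ allowed in \cite{TW} if and only if, for some $\epsilon\in(0,\alpha)$ and some summable sequence $\lambda_k\ge0$,
\begin{equation}\label{eq:intro}
\E\Big\|\sum_k y_kA_k\Big\|^{p}\le\sum_k\lambda_ky_k^p,\qquad p=\alpha\pm\epsilon,
\end{equation}
for all finitely supported $y\ge0$. The same condition gives the tail measure of $\sum_kX_kA_k$ when asymptotic independence is weakened to regular variation of the finite-dimensional distributions. Theorem \ref{th:power} gives the exact condition when $\Fb$ is prescribed and is of order $x^{-\alpha}$. It states that $A$ is stochastically dominated by scalar weights with summable $\alpha$-th moments. Under either condition, Theorem \ref{th:worst} identifies the worst-case tail over all dependence structures whose marginal tails are at most $\Fb$.

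The key step is a uniform boundedness principle, Proposition \ref{prop:UB}. Badly behaved dependent vectors can be concealed in one asymptotically independent sequence with exactly the prescribed marginal law. Hence a mere tail bound for asymptotically independent claims already controls all couplings. Since $y\mapsto\|Ay\|$ need not be monotone, quantile comparisons are not available, and we use a mean-preserving randomization. The other tools are classical. Inequality \eqref{eq:intro} is Pietsch's domination for absolutely summing operators \cite{Pi,DJT}, whose link with moments of random vectors goes back to the theory of radonifying maps \cite{Sc}. Proposition \ref{prop:dual} is a version of the duality for marginal problems \cite{Ke}, used for risk bounds in \cite{EP}; see \cite{KK} for bounds on tail constants of $AX$ in fixed dimension. The sufficiency proof follows the truncation scheme of \cite{RW,HS,HM}.

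The criteria can be computed. For example, let $X_k$ be Pareto, $\beta\ge0$, and let $N$ be a finite horizon independent of $X$. The ruin probability of the shot noise $\sum_{k\le i}(i-k+1)^{-\beta}X_k$, $i\le N$, is equivalent to $\E[N]\Fb(x)$ for all uniformly asymptotically independent claims if and only if
\[
\E[N]<\infty,\qquad \E[N\log^\alpha(eN)]<\infty,\qquad\text{or}\qquad \E[N^{\alpha(1-\beta)}]<\infty,
\]
according as $\alpha(1-\beta)$ is less than, equal to, or greater than $1$.

All our necessity statements quantify over the dependence of $X$, as does the theorem of \cite{TW}. For one given law of $X$, such as an i.i.d.\ one, other conditions may suffice. We do not claim to contain the results of \cite{HS,OC} for that case, nor those of \cite{HM,Gao} tailored to a given slowly varying function.

Section 2 sets out the framework. The main results are stated in Section 3 and evaluated on examples in Section 4. Their proofs are collected in Section 5.

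\section{Framework and assumptions}

\subsection{Regular variation in a Banach space}

Fix $\alpha>0$ and a real separable Banach space $(\B,\|\cdot\|)$. A \emph{random matrix} is a sequence $A=(A_k)_{k\ge1}$ of random elements of $\B$, its columns. Let $c_{00}^+$ be the set of finitely supported nonnegative sequences, $e_k$ the unit vectors, and $\mathcal U=\{u\in c_{00}^+:\|u\|_\infty\le1\}$. For $y\in c_{00}^+$ put $Ay=\sum_ky_kA_k$. For a random sequence $X$, we say that $AX$ \emph{exists} if $\sum_kX_kA_k$ converges in probability. Every random sequence to which $A$ is applied is independent of $A$, and the probability space is enlarged when needed.

The model of \cite{TW} corresponds to the completion $\B$ of the finitely supported sequences, with $A_k$ the $k$-th column of $A(N)$ for $k\le N$ and $A_k=0$ for $k>N$. In that case $AX=C(N)$ always exists.

For measures on $\B\setminus\{0\}$ we use $\mathbb M$-convergence: $\mu_x\to\mu$ if $\mu_x(\phi)\to\mu(\phi)$ for every bounded continuous $\phi$ vanishing near $0$. It suffices to test uniformly continuous $\phi$ \cite[Theorem 2.1]{LRR}. To a random vector $V$ with $\E\|V\|^\alpha<\infty$ we associate the measure
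\[
\mu_V(\cdot)=\int_0^\infty\P(rV\in\cdot)\,\alpha r^{-\alpha-1}dr,\qquad\text{so that}\quad \mu_V(\|v\|>t)=t^{-\alpha}\E\|V\|^\alpha .
\]

\subsection{Assumptions}

The first two conditions on the claims are those of \cite{TW}.

\begin{itemize}
\item[\textbf{(H1)}] \textbf{Marginal law:} the $X_k$ are nonnegative with a common law $F$, and $\Fb=1-F\in RV_{-\alpha}$.
\item[\textbf{(H2)}] \textbf{Uniform asymptotic independence:}
\[
\sup_{i\ne j}\P(X_i>x,X_j>x)=o(\Fb(x)),\qquad x\to\infty.
\]
\item[\textbf{(H2')}] \textbf{Joint regular variation:} there is a nonnegative random sequence $Z$ with $\E Z_k^\alpha=1$ such that $\P(x^{-1}(X_1,\dots,X_n)\in\cdot)/\Fb(x)\to\mu_{(Z_1,\dots,Z_n)}$ for every $n$.
\end{itemize}

By de Haan's spectral representation \cite{dH}, under \textbf{(H1)} the condition \textbf{(H2')} says only that all finite-dimensional distributions are regularly varying. Under \textbf{(H1)}--\textbf{(H2)} the limit measures are carried by the axes \cite[Section 5.5]{Re}, so \textbf{(H2')} holds with
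\begin{equation}\label{eq:axes}
\P(Z=2^{k/\alpha}e_k)=2^{-k},\qquad k\ge1 .
\end{equation}
We call $F$ \emph{power-like} if $\Fb\in RV_{-\alpha}$ and $x^\alpha\Fb(x)$ is bounded away from $0$ and $\infty$ on $[1,\infty)$.

The conditions on the matrix involve two constants.

\begin{definition}
Let $p>0$. The constant $S_p\in[0,\infty]$ is the infimum of $\sum_k\lambda_k$ over the sequences $\lambda_k\ge0$ such that
\begin{equation}\label{eq:S}
\E\|Ay\|^p\le\sum_k\lambda_ky_k^p,\qquad y\in c_{00}^+ .
\end{equation}
A sequence $W$ of nonnegative random variables \emph{dominates} $A$ if
\begin{equation}\label{eq:D}
\P(\|Ay\|>1)\le\sum_k\P(W_ky_k>1),\qquad y\in c_{00}^+ .
\end{equation}
The constant $D_p\in[0,\infty]$ is the infimum of $\sum_k\E W_k^p$ over the dominating sequences. An empty infimum equals $\infty$.
\end{definition}

By scaling, \eqref{eq:D} holds with any threshold $t>0$ in place of $1$. It involves only the marginal laws of the $W_k$.

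\begin{itemize}
\item[\textbf{(HS)}] \textbf{Summing condition:} $S_{\alpha-\epsilon}+S_{\alpha+\epsilon}<\infty$ for some $\epsilon\in(0,\alpha)$.
\item[\textbf{(HD)}] \textbf{Domination condition:} $D_\alpha<\infty$.
\end{itemize}

For $p\ge1$, Pietsch's theorem shows that $S_p<\infty$ exactly when $y\mapsto Ay$ extends to an absolutely $p$-summing operator from $c_0$ to $L^p(\P;\B)$. The next lemma compares the two constants. In particular, \textbf{(HS)} implies \textbf{(HD)}.

\begin{lemma}\label{lem:basic}
\emph{(i)} If $W$ dominates $A$ and $\sum_k\E W_k^p<\infty$, then \eqref{eq:S} holds with $\lambda_k=\E W_k^p$. Moreover,
\[
\max\Big(\sum_k\E\|A_k\|^p,\ \sup_{u\in\mathcal U}\E\|Au\|^p\Big)\le S_p\le D_p .
\]
\emph{(ii)} If $p_0<p_1$ and $S_{p_0}+S_{p_1}<\infty$, there is one dominating sequence $W$ such that $\sum_k\E W_k^p<\infty$ for all $p\in(p_0,p_1)$.
\end{lemma}

\begin{proof}
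(i) Integrate \eqref{eq:D} at threshold $t$ against $pt^{p-1}dt$. The lower bound on $S_p$ follows from \eqref{eq:S} with $y=e_k$ and with $y=u$.

(ii) Write $y=y'+y''$, where $y'_k=y_k\1_{\{y_k>1\}}$. Apply Markov's inequality of order $p_0$ to $\P(\|Ay'\|>1/2)$ and of order $p_1$ to $\P(\|Ay''\|>1/2)$. We get a summable $\lambda$, not depending on $y$, with
\[
\P(\|Ay\|>1)\le\sum_k\lambda_k\,(y_k^{p_0}\wedge y_k^{p_1}).
\]
Each term may be capped at $1$. Hence the variables defined by $\P(W_k>s)=1\wedge[\lambda_k(s^{-p_0}\wedge s^{-p_1})]$, $s>0$, dominate $A$. They satisfy $\E W_k^p\le\lambda_k\big(\frac p{p-p_0}+\frac p{p_1-p}\big)$.
\end{proof}

We now check that our conditions are weaker than \eqref{eq:TWcond}.

\begin{lemma}\label{lem:TW}
In the model of \cite{TW}, suppose $\|\cdot\|\le\|\cdot\|_1$. Then \textbf{(HS)} holds as soon as $\E[(1+\|A(N)\|^p)N^{p\vee1}]<\infty$ for some $p>\alpha$. In particular, it holds under \eqref{eq:TWcond}.
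\end{lemma}

\begin{proof}
For $0<r\le p$ we have $\|Ay\|^r\le\|A(N)\|^rN^{(r-1)_+}\sum_{k\le N}y_k^r$. Taking $\lambda_k=\E[\|A(N)\|^rN^{(r-1)_+}\1_{\{k\le N\}}]$ gives $S_r\le\E[\|A(N)\|^rN^{r\vee1}]<\infty$.
\end{proof}

\section{Regular variation of the matrix product}

\subsection{Transfer, duality and uniform boundedness}

We compare a strong conclusion with a weak one.

\begin{definition}
Let $X$ satisfy \textbf{(H1)} and \textbf{(H2')}. The pair $(A,X)$ has the \emph{Breiman property} if $AX$ and $AZ$ exist, $\E\|AZ\|^\alpha<\infty$, and
\[
\frac{\P(x^{-1}AX\in\cdot)}{\Fb(x)}\longrightarrow\mu_{AZ},\qquad x\to\infty .
\]
Given $F$ with $\Fb\in RV_{-\alpha}$, the matrix $A$ is \emph{$F$-bounded} if, for every $X$ satisfying \textbf{(H1)}--\textbf{(H2)} with this $F$, $AX$ exists and $\P(\|AX\|>x)=O(\Fb(x))$. The implied constant may depend on $X$.
\end{definition}

The Breiman property gives $\P(\|AX\|>x)/\Fb(x)\to\E\|AZ\|^\alpha$. When this limit is positive, passing to polar coordinates shows that $AX$ is regularly varying with spectral measure
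\[
\frac{\E\big[\|AZ\|^\alpha\1_{\{AZ/\|AZ\|\in\cdot\}}\big]}{\E\|AZ\|^\alpha}.
\]
Under \textbf{(H2)}, inserting \eqref{eq:axes} yields \eqref{eq:TW} and the spectral measure found in \cite{TW}.

Our first proposition transfers a scalar Breiman lemma from dominating weights to the matrix. We use the convention $\Fb(x/0)=0$.

\begin{proposition}\label{prop:transfer}
Let $\Fb\in RV_{-\alpha}$, let $W$ dominate $A$, and suppose that
\begin{equation}\label{eq:scalar}
\lim_{x\to\infty}\frac{\sum_k\E\Fb(x/W_k)}{\Fb(x)}=\sum_k\E W_k^\alpha<\infty .
\end{equation}
Then $AX$ exists for every $X$ satisfying \textbf{(H1)} with this $F$. If \textbf{(H2')} also holds, then $(A,X)$ has the Breiman property and $\E\|AZ\|^\alpha\le S_\alpha$.
\end{proposition}

Call a measure $m$ on $c_{00}^+$ \emph{$p$-admissible} if it is a finite positive combination of point masses and $m(y_k>t)\le t^{-p}$ for all $k\ge1$ and $t>0$. Put
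\[
I(m)=\int\P(\|Ay\|>1)\,m(dy).
\]

\begin{proposition}\label{prop:dual}
For every $p>0$, $D_p=\sup\{I(m): m\text{ is $p$-admissible}\}$.
\end{proposition}

Let $\mathcal Y_F$ be the class of random elements $Y$ of $c_{00}^+$ with $\P(Y_k>t)\le\Fb(t)$ for all $k$ and $t\ge0$. No restriction is placed on their dependence. The \emph{worst-case tail} is
\[
\Psi_F(x)=\sup_{Y\in\mathcal Y_F}\P(\|AY\|>x).
\]

\begin{proposition}\label{prop:UB}
If $\Fb\in RV_{-\alpha}$ and $A$ is $F$-bounded, then $\Psi_F(x)=O(\Fb(x))$.
\end{proposition}

These three propositions are proved in Section 5.

\subsection{Necessary and sufficient conditions}

The first theorem covers all tails of index $\alpha$ at once.

\begin{theorem}\label{th:all}
For a random matrix $A$ with columns in $\B$, the following are equivalent.
\begin{itemize}
\item[(a)] \textbf{(HS)} holds.
\item[(b)] $D_p<\infty$ for all $p$ in a neighbourhood of $\alpha$.
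\item[(c)] $(A,X)$ has the Breiman property for every $X$ satisfying \textbf{(H1)} and \textbf{(H2')}.
\item[(d)] $AX$ exists and \eqref{eq:TW} holds for every $X$ satisfying \textbf{(H1)} and \textbf{(H2)}.
\item[(e)] $A$ is $F$-bounded for every $F$ with $\Fb\in RV_{-\alpha}$.
\end{itemize}
\end{theorem}

The second theorem shows that the $\epsilon$ in \textbf{(HS)} is due to the slowly varying factor of $\Fb$.

\begin{theorem}\label{th:power}
For a random matrix $A$ with columns in $\B$, the following are equivalent.
\begin{itemize}
\item[(a)] \textbf{(HD)} holds.
\item[(b)] $(A,X)$ has the Breiman property for every $X$ satisfying \textbf{(H1)} and \textbf{(H2')} with a power-like $F$.
\item[(c)] $A$ is $F$-bounded for at least one $F$ with $\Fb\in RV_{-\alpha}$.
\end{itemize}
In particular, for any given power-like $F$, \textbf{(HD)} is necessary and sufficient for $AX$ to exist and satisfy \eqref{eq:TW} for all $X$ satisfying \textbf{(H1)}--\textbf{(H2)} with this $F$.
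\end{theorem}

For a given $F$ that is not power-like, \textbf{(HD)} remains necessary and \eqref{eq:scalar} is sufficient; we claim no equivalence in that case. The value of $D_\alpha$ is itself a risk indicator.

\begin{theorem}\label{th:worst}
Let $\Fb\in RV_{-\alpha}$. Assume either \textbf{(HS)}, or \textbf{(HD)} with $F$ power-like. Then
\[
\lim_{x\to\infty}\frac{\Psi_F(x)}{\Fb(x)}=D_\alpha .
\]
In particular, $\limsup_{x\to\infty}\P(\|AX\|>x)/\Fb(x)\le D_\alpha$ for every $X$ satisfying \textbf{(H1)} with this $F$.
\end{theorem}

The proofs are given in Section 5.

\section{Applications}

By Theorems \ref{th:all} and \ref{th:power}, both questions are settled for a matrix once $D_p$ is known up to constants for $p$ near $\alpha$. Proposition \ref{prop:dual} reduces this to bounding the mass that an admissible measure gives to a level set. Throughout this section, $N$ is a finite positive integer-valued random variable.

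\subsection{Matrices with and without cancellation}

\begin{lemma}\label{lem:level}
Let $m$ be $p$-admissible, $\lambda_k\ge0$, $r>0$ and $r\ne p$. Then, for $t>0$, $m(\sum_k\lambda_ky_k^r>t^r)\le\kappa t^{-p}$, where
\[
\kappa=\frac r{r-p}\sum_k\lambda_k^{p/r}\quad\text{if } r>p,\qquad
\kappa=\Big(\frac p{p-r}\sum_k\lambda_k\Big)^{p/r}\quad\text{if } r<p .
\]
\end{lemma}

\begin{proof}
Replacing $\lambda$ by $\lambda/t^r$, we may take $t=1$. Let $E$ be the level set and $M=m(E)$. If $r>p$, then
\[
M\le\sum_k\int(1\wedge\lambda_ky_k^r)\,dm\le\sum_k\int_0^1(\lambda_k/s)^{p/r}ds=\kappa .
\]
If $r<p$, then
\[
M\le\sum_k\lambda_k\int_Ey_k^r\,dm\le\sum_k\lambda_k\int_0^\infty(M\wedge s^{-p/r})\,ds=\frac p{p-r}M^{1-r/p}\sum_k\lambda_k ,
\]
which gives $M\le\kappa$.
\end{proof}

In the next statement, $\asymp$ and $c$ hide positive constants that depend only on $p$ and $q$.

\begin{proposition}\label{prop:matrices}
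\emph{(i)} If $p<1$, then $D_p\asymp\sum_k\E\|A_k\|^p$ for every $\B$ and $A$.

\emph{(ii)} If $\B=\ell^q$, $1\le q<p$, and the entries $a_{i,k}$ are nonnegative, then
\[
D_p\asymp\E\Big(\sum_i\Big(\sum_ka_{i,k}\Big)^q\Big)^{p/q}.
\]

\emph{(iii)} If $\B$ is a Hilbert space and the law of $A$ is invariant under changes of sign of the columns, then $D_p\asymp\sum_k\E\|A_k\|^p$ for $p<2$, and $D_p\asymp\E(\sum_k\|A_k\|^2)^{p/2}$ for $p>2$.

\emph{(iv)} If $\B=\ell^q$, $q\ge1$ and $p>q\vee2$, then $D_p\le c\,\E\sup_{u\in\mathcal U}\|Au\|^p$. If moreover $A$ is deterministic, then $D_p\asymp\sup_{u\in\mathcal U}\|Au\|^p$.
\end{proposition}

\begin{proof}
All lower bounds follow from Lemma \ref{lem:basic}(i). In (ii), and in (iii) for $p>2$, take $u=e_1+\dots+e_n$ and let $n\to\infty$. In the latter case, first insert independent random signs and use Jensen's inequality. For the upper bounds, let $m$ be $p$-admissible, and note that $I(m)=\E[m(y:\|Ay\|>1)]$.

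(i) Apply Lemma \ref{lem:level} with $r=1$ and $\lambda_k=\|A_k\|$.

(ii) We may assume that the row sums $R_i=\sum_ka_{i,k}$ are finite. H\"older's inequality gives $\|Ay\|^q\le\sum_k\lambda_ky_k^q$ with $\lambda_k=\sum_iR_i^{q-1}a_{i,k}$. Since $\sum_k\lambda_k=\sum_iR_i^q$, Lemma \ref{lem:level} with $r=q$ concludes.

(iii) Let $\varepsilon_k$ be independent symmetric signs, independent of $A$, and put $\ell(y)^2=\sum_k\|A_k\|^2y_k^2$. The Khintchine--Kahane inequality gives $\E[\|\sum_k\varepsilon_ky_kA_k\|^{2p}\mid A]\le c\,\ell(y)^{2p}$, with $c\ge1$. Therefore
\[
I(m)\le c\,\E\int(1\wedge\ell^{2p})\,dm=c\,\E\int_0^12pt^{2p-1}m(\ell>t)\,dt\le2c\,\E\kappa ,
\]
where $\kappa$ is given by Lemma \ref{lem:level} with $r=2$ and $\lambda_k=\|A_k\|^2$.

(iv) Fix $r\in(q\vee2,p)$. The space $\ell^q$ has cotype $q\vee2$. By Maurey's theorem, every bounded operator from $\ell^\infty$ to $\ell^q$ is therefore $r$-summing \cite[Theorem 11.14]{DJT}. By the closed graph theorem and Pietsch's theorem \cite[Theorem 2.12]{DJT}, every linear map $T:\ell^\infty_n\to\ell^q$ satisfies $\|Ty\|^r\le\sum_k\lambda_k|y_k|^r$ for some $\lambda_k\ge0$ with $\sum_k\lambda_k\le c\|T\|^r$, uniformly in $n$. Choose $n$ so that $m$ is carried by $\mathbb R_+^n$, and let $T$ be a realization of the first $n$ columns. Then $\|T\|\le2\sup_{u\in\mathcal U}\|Au\|$, and Lemma \ref{lem:level} concludes.
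\end{proof}

\begin{remark}\label{rem:signs}
Take the Euclidean norm and $\alpha>2$. If, given $N$, the entries of $A(N)$ are independent symmetric signs, then \textbf{(HD)} is equivalent to $\E[N^\alpha]<\infty$. If all entries equal $1$, it is equivalent to $\E[N^{3\alpha/2}]<\infty$. The two matrices have the same size and the same column norms. For both, \eqref{eq:TWcond} requires a moment of $N$ of order larger than $1+3\alpha/2$.
\end{remark}

\subsection{Random length sequences under a symmetric norm}

Let $\B$ be the completion of the finitely supported sequences under a permutation invariant norm with $\|e_1\|=1$. Take $A_k=e_k\1_{\{k\le N\}}$, so that $AX=X(N)$. Put
\[
\gamma_p(n)=\sup\Big\{\|y\|:\ y\in\mathbb R_+^n,\ \sum_ky_k^p\le1\Big\}.
\]

\begin{corollary}\label{cor:sym}
For every $p>0$,
\[
4^{-p-1}\E[N\gamma_p(N)^p]\le S_p\le\E[N\gamma_p(N)^p].
\]
Hence $\P(\|X(N)\|>x)/\Fb(x)\to\E[N]<\infty$ for all $X$ satisfying \textbf{(H1)}--\textbf{(H2)} if and only if $\E[N\gamma_p(N)^p]<\infty$ for some $p>\alpha$.
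\end{corollary}

\begin{proof}
For the upper bound take $\lambda_k=\E[\gamma_p(N)^p\1_{\{k\le N\}}]$. Conversely, suppose that \eqref{eq:S} holds. Let $y\ge0$ be supported on $J_l=\{2^l,\dots,2^{l+1}-1\}$, with $\sum_ky_k^p\le1$. Averaging \eqref{eq:S} over the cyclic shifts of $y$ within $J_l$, and then optimizing over $y$, we get
\[
2^l\gamma_p(2^l)^p\,\P(N\ge2^{l+1}-1)\le\sum_{k\in J_l}\lambda_k .
\]
Sum over $l\ge0$. The largest $l$ with $2^{l+1}-1\le N$ satisfies $N\le4\cdot2^l$, and so $\gamma_p(N)\le4\gamma_p(2^l)$ by the triangle inequality. This proves the lower bound. As $\gamma_p(n)^p$ is nondecreasing in $p$, the last claim follows from Theorem \ref{th:all}.
\end{proof}

\subsection{Ruin probability and ordered claims}

Let $1=h_1\ge h_2\ge\dots\ge0$. The ruin probability of the discrete-time shot noise with kernel $h$, up to a horizon $N$ independent of $X$, is
\[
\psi(x)=\P\Big(\max_{i\le N}\sum_{k\le i}h_{i-k+1}X_k>x\Big).
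\]
It corresponds to $\B=c_0$ and $a_{i,k}=h_{i-k+1}\1_{\{k\le i\le N\}}$. We also consider the identity matrix of size $N$ with the Lorentz norm $\sum_jh_jy_j^*$, where $y^*$ is the decreasing rearrangement of $|y|$. This is the payment of a reinsurance treaty based on ordered claims. Put
\[
G_p(n)=\sum_{j=1}^nh_jj^{-1/p}.
\]

\begin{proposition}\label{prop:ruin}
In both models, for every $p>0$,
\[
\tfrac12\,12^{-p}\,\E[NG_p(N)^p]\le D_p\le2^{p+1}\,\E[NG_p(N)^p].
\]
\end{proposition}

\begin{proof}
Write $G=G_p$. Then $G\ge1$ and $G(2n)\le2G(n)$. Let $L_n(y)$ be the Lorentz norm of $(y_1,\dots,y_n)$. By the rearrangement inequality, the shot noise matrix satisfies $\|Ay\|_\infty\le L_N(y)$. So it is enough to prove the upper bound for the Lorentz norm and the lower bound for the shot noise.

Let $m$ be $p$-admissible and fix $n$. We have $m(\max_{k\le n}y_k>1/2)\le2^pn$. Let $E=\{L_n>1,\ \max_{k\le n}y_k\le1/2\}$, and suppose $M=m(E)>0$. Let $H$ be the continuous concave function with $H(0)=0$, slope $h_j$ on $(j-1,j)$ for $j\le n$, and slope $0$ afterwards. For $y\in E$,
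\[
L_n(y)=\int_0^{1/2}H(\#\{k\le n:y_k>t\})\,dt .
\]
Also $H(s)\le1+\sum_{j\le n}h_j\1_{\{s>j\}}$. Jensen's inequality for the probability $m(\cdot\cap E)/M$ gives
\[
1\le\int_0^{1/2}H(nt^{-p}/M)\,dt\le\tfrac12+(n/M)^{1/p}G(n).
\]
Thus $M\le2^pnG(n)^p$ and $m(L_n>1)\le2^{p+1}nG(n)^p$. Averaging over $n=N$ and using Proposition \ref{prop:dual} gives the upper bound.

For $i\ge1$ define $y^i\in c_{00}^+$ by
\[
y^i_k=\frac3{G(i)}\,(i-k+1)^{-1/p}\,\1_{\{i/2<k\le i\}},
\]
and let $m=6^{-p}\sum_{i\le n}G(i)^p\delta_{y^i}$. If $y^i_k>t>0$, then $k\le i<2k$. Hence $G(k)\le G(i)\le2G(k)$ and $i-k+1<(3/(tG(k)))^p$. It follows that
\[
m(y_k>t)\le6^{-p}(2G(k))^p\,\big(3/(tG(k))\big)^p=t^{-p},
\]
so $m$ is $p$-admissible. On $\{N\ge i\}$, the $i$-th coordinate of $Ay^i$ is $3G(\lceil i/2\rceil)/G(i)>1$. Letting $n\to\infty$ in Proposition \ref{prop:dual} gives $D_p\ge6^{-p}\E\sum_{i\le N}G(i)^p$. At least $N/2$ terms of this sum are at least $(G(N)/2)^p$.
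\end{proof}

\begin{corollary}\label{cor:ruin}
Let $F$ be power-like. Then $\psi(x)/\Fb(x)\to\E[N]<\infty$ for every $X$ satisfying \textbf{(H1)}--\textbf{(H2)} with this $F$ if and only if
\[
\E\Big[N\Big(\sum_{j\le N}h_jj^{-1/\alpha}\Big)^\alpha\Big]<\infty .
\]
Otherwise $\limsup_{x\to\infty}\psi(x)/\Fb(x)=\infty$ for some such $X$. The same convergence holds for all $\Fb\in RV_{-\alpha}$ and all such $X$ if and only if $\E[NG_p(N)^p]<\infty$ for some $p>\alpha$.
\end{corollary}

\begin{proof}
Here $\|A_k\|_\infty=\1_{\{k\le N\}}$, and $G_p(n)^p$ is nondecreasing in $p$. Apply Proposition \ref{prop:ruin} and Theorems \ref{th:all} and \ref{th:power}.
\end{proof}

The kernel $h_j=j^{-\beta}$ gives the three regimes announced in the introduction. For a summable kernel, such as an exponential elimination, the exact condition is $\E[N]<\infty$ for every $\alpha$.

\begin{remark}
Consider the identity matrix of size $N$ in $\ell^q$, $1\le q<\infty$. The substitution $y_k\mapsto y_k^q$ in Proposition \ref{prop:dual} reduces $D_p$ to the case $h\equiv1$ with exponent $p/q$. So \textbf{(HD)} means $\E[N]<\infty$ if $\alpha<q$, $\E[N\log N]<\infty$ if $\alpha=q$, and $\E[N^{\alpha/q}]<\infty$ if $\alpha>q$. When $\alpha=q$ we have $S_\alpha=\E[N]$. Thus \textbf{(HD)} cannot be replaced by $S_\alpha<\infty$ in Theorem \ref{th:power}.
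\end{remark}

\section{Proofs of the main results}

\subsection{Preliminaries}

We use three standard facts on $\Fb\in RV_{-\alpha}$; see \cite[Section 1.5]{BGT}. First, $\Fb(tx)/\Fb(x)\to t^{-\alpha}$ uniformly for $t$ in compact subsets of $(0,\infty)$. Second, $\sup_{x>0}\Fb(tx)/\Fb(x)<\infty$ for each $t>0$. Third, for $\eta\in(0,\alpha)$ there are $c$ and $x_0$ such that
\begin{equation}\label{eq:potter}
\Fb(x/w)\le c\,(w^{\alpha-\eta}+w^{\alpha+\eta})\,\Fb(x),\qquad x\ge x_0,\ w>0 .
\end{equation}
For $x/w\ge x_0$ this is Potter's bound. For $x/w<x_0$ it follows from $1/\Fb(x)\le c(x/x_0)^{\alpha+\eta}\le cw^{\alpha+\eta}$. If $F$ is power-like, \eqref{eq:potter} holds with $\eta=0$.

\begin{lemma}\label{lem:scalar}
Let $\Fb\in RV_{-\alpha}$. Under \textbf{(HS)}, or under \textbf{(HD)} with $F$ power-like, some dominating sequence satisfies \eqref{eq:scalar}.
\end{lemma}

\begin{proof}
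Under \textbf{(HS)}, take $W$ from Lemma \ref{lem:basic}(ii) and $\eta=\epsilon/2$. In the other case, take any dominating $W$ with $\sum_k\E W_k^\alpha<\infty$ and $\eta=0$. Then use \eqref{eq:potter} and dominated convergence.
\end{proof}

The next lemma turns admissible measures into claim vectors. We write $|m|$ for the total mass of $m$.

\begin{lemma}\label{lem:scale}
Let $m$ be $p$-admissible, and let $b>1$ be such that all nonzero coordinates of its atoms lie in $(1/b,b]$. Let $c,x>0$ satisfy
\[
c\,\Fb(x)|m|\le1,\qquad \Fb(tx)\ge c\,t^{-p}\Fb(x)\quad\text{for } t\in[1/b,b].
\]
Then $\Psi_F(x)\ge c\,\Fb(x)I(m)$. Consequently, for every $A$ and every $\Fb\in RV_{-\alpha}$,
\begin{equation}\label{eq:liminf}
\liminf_{x\to\infty}\Psi_F(x)/\Fb(x)\ge D_\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=xy$ with probability $c\Fb(x)m(\{y\})$ for each atom $y$, and $Y=0$ with the remaining probability. For $t\in[1/b,b]$ we have $\P(Y_k>tx)\le c\Fb(x)t^{-p}\le\Fb(tx)$. The left side is constant for $t\in[0,1/b]$ and vanishes for $t\ge b$. So $Y\in\mathcal Y_F$, and $\P(\|AY\|>x)=c\Fb(x)I(m)$.

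If $p=\alpha$ and $c<1$, the two hypotheses hold for all large $x$. Proposition \ref{prop:dual}, whose proof does not use this lemma, then gives \eqref{eq:liminf}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:transfer}}

Put $\tau_n=\sum_{k>n}\E W_k^\alpha$. By \eqref{eq:scalar}, Scheff\'e's lemma and regular variation, for every $\delta>0$,
\begin{equation}\label{eq:scheffe}
\sum_k\E\Big|\frac{\Fb(\delta x/W_k)}{\Fb(x)}-\delta^{-\alpha}W_k^\alpha\Big|\longrightarrow0,\qquad x\to\infty .
\end{equation}
The series $\sum_k\E\Fb(t/W_k)$ converges for large $t$, and hence for all $t>0$ by the second fact above.

Let $C_n=\sum_{k\le n}X_kA_k$. Conditioning on $X$ in \eqref{eq:D} gives, for $n'>n\ge0$ and $t>0$,
\begin{equation}\label{eq:rest}
\P(\|C_{n'}-C_n\|>t)\le\sum_{k>n}\E\Fb(t/W_k).
\end{equation}
So $(C_n)$ is Cauchy in probability and $AX$ exists. By the portmanteau theorem, \eqref{eq:rest} also holds with $AX$ in place of $C_{n'}$.

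Now assume \textbf{(H2')} and let $V_n=\sum_{k\le n}Z_kA_k$. Lemma \ref{lem:basic}(i) gives $\E\|V_{n'}-V_n\|^\alpha\le\tau_n$. Hence $AZ$ exists, and by Fatou's lemma $\E\|AZ-V_n\|^\alpha\le\tau_n$. In the same way \eqref{eq:S} gives $\E\|AZ\|^\alpha\le S_\alpha$.

Let $\phi$ be uniformly continuous with modulus $\omega$, with $|\phi|\le1$ and $\phi(v)=0$ for $\|v\|\le2\rho$, where $\rho>0$. For fixed $a_1,\dots,a_n\in\B$, the function $y\mapsto\phi(\sum_{k\le n}y_ka_k)$ on $\mathbb R^n$ is bounded, continuous and zero near the origin. Thus \textbf{(H2')} gives, almost surely,
\[
\frac{\E[\phi(C_n/x)\mid A]}{\Fb(x)}\longrightarrow\int_0^\infty\E[\phi(rV_n)\mid A]\,\alpha r^{-\alpha-1}dr .
\]
Taking multiples of $e_k$ in \eqref{eq:D} shows that $\|A_k\|$ is stochastically smaller than $W_k$. We may therefore realize $W_k\ge\|A_k\|$ for all $k$. The left side is then bounded in absolute value by $\sum_{k\le n}\Fb(\rho x/(nW_k))/\Fb(x)$, which converges in $L^1$ by \eqref{eq:scheffe}. By uniform integrability,
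\begin{equation}\label{eq:finite}
\E\phi(C_n/x)/\Fb(x)\longrightarrow\mu_{V_n}(\phi).
\end{equation}

For $0<\delta<\rho$ and $v,w\in\B$,
\[
|\phi(v+w)-\phi(v)|\le\omega(\delta)\1_{\{\|v\|>\rho\}}+2\cdot\1_{\{\|w\|>\delta\}} .
\]
Apply this first with $v=C_n/x$ and $w=(AX-C_n)/x$, using \eqref{eq:rest} and \eqref{eq:scheffe}. Apply it next with $v=rV_n$ and $w=r(AZ-V_n)$, and integrate against $\alpha r^{-\alpha-1}dr$. Together with \eqref{eq:finite}, this gives
\[
\limsup_{x\to\infty}\Big|\frac{\E\phi(AX/x)}{\Fb(x)}-\mu_{AZ}(\phi)\Big|\le2\omega(\delta)\rho^{-\alpha}\tau_0+4\delta^{-\alpha}\tau_n .
\]
Let $n\to\infty$ and then $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:dual}}

Let $K$ be the supremum. If $W$ dominates $A$ and $m$ is $p$-admissible, then $I(m)\le\sum_k\E[m(y_k>1/W_k)]\le\sum_k\E W_k^p$. So $K\le D_p$.

Suppose $K<\infty$, and fix $\gamma>1$ and $n\ge1$. A \emph{cell} is a product $Q\subset\mathbb R_+^n\subset c_{00}^+$ of $n$ sets, each of which is $\{0\}$ or an interval $(\gamma^l,\gamma^{l+1}]$ with $|l|\le n$. Let $v_Q=\sup_{y\in Q}\P(\|Ay\|>1)$. Let $\chi_{k,l}(Q)$ be the value of $\1_{\{y_k>\gamma^l\}}$, which is constant on $Q$. Consider the finite linear program of maximizing $\sum_Qm_Qv_Q$ over $m_Q\ge0$, subject to
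\[
\sum_Qm_Q\,\chi_{k,l}(Q)\le\gamma^{-(l+1)p},\qquad k\le n,\ |l|\le n .
\]
For a feasible point and any choice of $y_Q\in Q$, the measure $m=\sum_Qm_Q\delta_{y_Q}$ is $p$-admissible. Indeed, for $t\in[\gamma^l,\gamma^{l+1})$ with $|l|\le n$ we have $m(y_k>t)\le\gamma^{-(l+1)p}\le t^{-p}$. The function $t\mapsto m(y_k>t)$ is constant on $(0,\gamma^{-n}]$ and vanishes for $t\ge\gamma^{n+1}$. So the value of the program is at most $K$.

Linear programming duality provides $b_{k,l}\ge0$ such that
\[
\sum_{k,l}b_{k,l}\gamma^{-(l+1)p}\le K,\qquad v_Q\le\sum_{k,l}b_{k,l}\chi_{k,l}(Q)\quad\text{for all }Q .
\]
Put $f^n_k(t)=1\wedge\sum_lb_{k,l}\1_{\{t>\gamma^l\}}$ for $k\le n$, and $f_k^n=0$ for $k>n$. Then, for every $y$ lying in a cell,
\begin{equation}\label{eq:fn}
\P(\|Ay\|>1)\le\sum_kf^n_k(y_k),\qquad\text{and}\qquad\sum_k\int_0^\infty f^n_k(t)\,pt^{-p-1}dt\le\gamma^pK .
\end{equation}

Each $f_k^n$ is nondecreasing, takes values in $[0,1]$, vanishes at $0$, and is constant on every interval $(\gamma^l,\gamma^{l+1}]$, $l\in\mathbb Z$. Along a diagonal subsequence, $f^n_k\to f_k$ pointwise for all $k$, and the $f_k$ have the same properties. Every $y\in c_{00}^+$ lies in a cell for all large $n$, and only its finitely many nonzero coordinates contribute to the sum. So the first inequality in \eqref{eq:fn} holds for $(f_k)$ on all of $c_{00}^+$. The second one holds by Fatou's lemma, and it forces $f_k(0+)=0$.

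We can thus define $W_k\ge0$ by $\P(W_k>s)=f_k(1/s)$, $s>0$. Then $W$ dominates $A$, and $\sum_k\E W_k^p=\sum_k\int_0^\infty f_k(t)pt^{-p-1}dt\le\gamma^pK$. Let $\gamma\downarrow1$. \qed

\subsection{Proof of Proposition \ref{prop:UB}}

Call a nonnegative random sequence $V$ \emph{light} if $\sup_k\P(V_k>x)=o(\Fb(x))$. Call it \emph{good} if $AV$ exists and $\P(\|AV\|>x)=O(\Fb(x))$. If $V$ and $U$ are good, then $\P(\|AV-AU\|>x)=O(\Fb(x))$ for every joint law of $(V,U)$, because $\Fb(x/2)=O(\Fb(x))$.

\medskip
\emph{Step 1. Let $V$ be light, and suppose that the laws $F_k$ of the $V_k$ satisfy $F_k\le KF$ as measures, for some $K\ge1$. Then $V$ is good.}

Let $\theta=1/(2K)$. Let $V'$ have independent coordinates with laws $(F-\theta F_k)/(1-\theta)$. These are probability measures bounded by $2F$. Using an independent coin, put $X=V$ with probability $\theta$ and $X=V'$ otherwise. Every $X_k$ has law $F$, and for $i\ne j$,
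\[
\P(X_i>x,X_j>x)\le\sup_k\P(V_k>x)+4\Fb(x)^2 .
\]
So $X$ satisfies \textbf{(H1)}--\textbf{(H2)} and is good by assumption. Conditioning on the coin shows that $AV$ exists and that $\theta\,\P(\|AV\|>x)\le\P(\|AX\|>x)$.

\medskip
\emph{Step 2. Every light random element $Y$ of $c_{00}^+$ is good.}

Choose $y_0,c>0$ such that $F(y_0)>0$ and $\Fb(3y)-\Fb(6y)\ge c\Fb(3y)$ for $y\ge y_0$. With $\chi_k=\1_{\{Y_k>0\}}$, the sequence $Y$ is the difference of the light sequences $Y+y_0\chi$ and $y_0\chi$. So we may assume that $Y_k\in\{0\}\cup[y_0,\infty)$.

The following construction is made independently of $A$. Let the $U_k$ be i.i.d., independent of $Y$, with law $F$ conditioned on $[0,y_0]$. Given $(Y,U)$, for each $k$ with $Y_k>0$ draw $U'_k$ from $F$ conditioned on $(3Y_k,6Y_k]$, and put
\[
\theta_k=\frac{Y_k}{U'_k-U_k}\in\Big[\frac16,\frac12\Big].
\]
Given $(Y,U,U')$, let the $\xi_k$ be independent Bernoulli variables with parameters $\theta_k$. Define $V_k=U_k+\xi_k(U'_k-U_k)$ if $Y_k>0$, and $V_k=U_k$ otherwise.

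Since $V_k\le y_0\vee6Y_k$, the sequence $V$ is light. Since $V_k$ equals $U_k$ or $U'_k$, its law has a density with respect to $F$, whose value at $v$ is at most
\[
\frac1{F(y_0)}+\E\Big[\frac{\1_{\{3Y_k<v\le6Y_k\}}}{\Fb(3Y_k)-\Fb(6Y_k)};\,Y_k>0\Big]\le\frac1{F(y_0)}+\frac{\P(Y_k\ge v/6)}{c\,\Fb(v)} .
\]
This is bounded uniformly in $k$ and $v$, because $Y$ is light and $\Fb$ is regularly varying. By Step 1, both $V$ and $U$ are good.

We claim that
\begin{equation}\label{eq:32}
\P\big(\|A(V-U)\|\ge\|AY\|\ \big|\ A,Y,U,U'\big)\ge\tfrac1{32}.
\end{equation}
Fix the conditioning variables. Take a linear functional $g$ of norm at most $1$ with $g(AY)=\|AY\|$. Then $g(A(V-U))=\|AY\|+\Delta$, where
\[
\Delta=\sum_{k:Y_k>0}g(A_k)(U'_k-U_k)(\xi_k-\theta_k)
\]
is a finite sum of independent centred variables. The variance $\sigma_k^2$ of $\xi_k$ is at least $5/36$, so $\E(\xi_k-\theta_k)^4\le\sigma_k^2\le8\sigma_k^4$. Expanding the fourth power gives $\E\Delta^4\le8(\E\Delta^2)^2$. If $\E\Delta^2=0$, then \eqref{eq:32} is clear. Otherwise, the H\"older and Cauchy--Schwarz inequalities give
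\[
\frac{\E\Delta^2}8\le\frac{(\E\Delta^2)^3}{\E\Delta^4}\le(\E|\Delta|)^2=4(\E\Delta_+)^2\le4\,\E\Delta^2\;\P(\Delta\ge0).
\]
This proves \eqref{eq:32}. Consequently,
\[
\P(\|AY\|>x)\le32\,\P(\|AV-AU\|>x)=O(\Fb(x)).
\]

\emph{Step 3. Conclusion.}

Suppose that $\limsup_{x\to\infty}\Psi_F(x)/\Fb(x)=\infty$. Then there are $x_j\to\infty$ and $Y^j\in\mathcal Y_F$ with $\P(\|AY^j\|>x_j)>4^j\Fb(x_j)$. Replace $Y^j$ by $Y^j\1_{\{\|Y^j\|_\infty\le b_j\}}$, with $b_j$ large enough to preserve this inequality. Using an independent index, let $Y=Y^j$ with probability $2^{-j}$, $j\ge1$. Then
\[
\sup_k\P(Y_k>x)\le\Fb(x)\sum_{j:\,b_j>x}2^{-j}=o(\Fb(x)),
\]
so $Y$ is light. But $\P(\|AY\|>x_j)>2^j\Fb(x_j)$, which contradicts Step 2. \qed

\subsection{Proof of Theorem \ref{th:all}}

Lemma \ref{lem:basic} gives (a)$\Leftrightarrow$(b). Lemma \ref{lem:scalar} and Proposition \ref{prop:transfer} give (a)$\Rightarrow$(c). Formula \eqref{eq:axes} gives (c)$\Rightarrow$(d), and (d)$\Rightarrow$(e) is immediate.

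It remains to show that (e) fails when (b) fails. In that case there are $p_j>0$, not necessarily distinct, with $p_j\to\alpha$ and $D_{p_j}=\infty$. By Proposition \ref{prop:dual}, there are $p_j$-admissible measures $m_j$ with $I(m_j)\ge j$. Choose $b_j\ge2$ such that the nonzero coordinates of the atoms of $m_j$ lie in $(1/b_j,b_j]$.

We build $\Fb$ inductively, starting from $s_1=1$ and $\Fb=1$ on $[0,1]$. Given $\Fb$ on $[0,s_j]$, choose $x_j\ge b_js_j$ so large that $\Fb(s_j)(x_j/s_j)^{-p_j}|m_j|\le1$. Put $s_{j+1}=b_jx_j$ and
\[
\Fb(t)=\Fb(s_j)(t/s_j)^{-p_j},\qquad s_j\le t\le s_{j+1}.
\]
Then $s_j\to\infty$, and $\Fb(x)=\exp(-\int_1^xp(t)\,dt/t)$ for $x\ge1$, with $p(t)>0$ and $p(t)\to\alpha$. So $\Fb$ is a survival function in $RV_{-\alpha}$.

For $t\in[1/b_j,b_j]$ we have $\Fb(tx_j)=t^{-p_j}\Fb(x_j)$. Lemma \ref{lem:scale} with $c=1$ yields $\Psi_F(x_j)\ge j\Fb(x_j)$. By Proposition \ref{prop:UB}, $A$ is not $F$-bounded. \qed

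\subsection{Proof of Theorem \ref{th:power}}

Lemma \ref{lem:scalar} and Proposition \ref{prop:transfer} give (a)$\Rightarrow$(b). Taking a Pareto law gives (b)$\Rightarrow$(c). If (c) holds, then \eqref{eq:liminf} and Proposition \ref{prop:UB} give $D_\alpha\le\liminf_{x\to\infty}\Psi_F(x)/\Fb(x)<\infty$. For a given power-like $F$, the property in the last assertion follows from (b) and implies (c). \qed

\subsection{Proof of Theorem \ref{th:worst}}

In view of \eqref{eq:liminf}, only the upper bound is needed. Let $W$ be given by Lemma \ref{lem:scalar}, and let $\tau_n=\sum_{k>n}\E W_k^\alpha$. Fix $n\ge1$, $b>1$ and $\delta\in(0,1)$. For $Y\in\mathcal Y_F$ write $Y=Y'+Y''$, where
\[
Y'_k=Y_k\1_{\{k\le n,\ x/b<Y_k\le bx\}} .
\]

Let $x$ be so large that $\Fb(tx)\le(1+\delta)t^{-\alpha}\Fb(x)$ for $t\in[1/b,b]$. This threshold does not depend on $Y$. Then $\P(Y'_k>tx)\le(1+\delta)t^{-\alpha}\Fb(x)$ for all $t>0$. Applying \eqref{eq:D} with an arbitrary dominating sequence and taking the infimum, we obtain
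\[
\P(\|AY'\|>(1-\delta)x)\le(1+\delta)(1-\delta)^{-\alpha}D_\alpha\Fb(x).
\]

For $Y''$ we use the sequence $W$, taken independent of $Y$. If $Y_k\le x/b$ and $W_kY_k>\delta x$, then $W_k>\delta b$. Hence
\[
\P(\|AY''\|>\delta x)\le\sum_{k>n}\E\Fb(\delta x/W_k)+\sum_{k\le n}\E\big[\Fb(\delta x/W_k);\,W_k>\delta b\big]+n\Fb(bx).
\]
The right side does not depend on $Y$. By \eqref{eq:scheffe}, its ratio to $\Fb(x)$ tends to
\[
\delta^{-\alpha}\Big(\tau_n+\sum_{k\le n}\E[W_k^\alpha;\,W_k>\delta b]\Big)+nb^{-\alpha}.
\]
Letting $b\to\infty$, then $n\to\infty$, then $\delta\to0$ gives $\limsup_{x\to\infty}\Psi_F(x)/\Fb(x)\le D_\alpha$.

Finally, if $X$ satisfies \textbf{(H1)}, then $AX$ exists by Proposition \ref{prop:transfer}. The truncations $(X_1,\dots,X_n,0,\dots)$ belong to $\mathcal Y_F$, so the portmanteau theorem gives $\P(\|AX\|>x)\le\Psi_F(x)$. \qed

\end{document}
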